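# How Many Comparisons Are Worth Keeping? Reducing Partial Orders Beyond Transitivity

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that people compare $n$ alternatives, without error, by their Euclidean distance to an unknown ideal in a $d$-dimensional feature space. Their answers confine the ideal to a polytope, and we ask how many of the answers are needed to describe it. With two features, the worst case is $\Theta(n^{4/3})$, and it is $\Theta(n+n^{2/3}I^{1/3})$ if the resulting partial order leaves at most $I$ pairs incomparable. The same holds for linear costs with three features, provided the feature vectors are in convex position. For distances with three or more features, the worst case is exactly $\lfloor n^2/4\rfloor$. In fact, every graded partial order can be placed in $\mathbb R^3$ so that its whole transitive reduction is needed, whereas some ungraded orders require $\Omega(n)$ features for this. Finally, for fixed $d\ge2$, we draw the alternatives independently from a bounded density that has bounded support and is bounded away from zero on some ball. The worst case over all consistent sets of answers then has expectation $\Theta(n^{2(d-1)/(d+1)})$.**

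## I. INTRODUCTION

After a long afternoon of asking people which of two apples looks more like an orange, an experimenter has a thick stack of answers. How much of it can be thrown away? If X beat Y and Y beat Z, the record that X beat Z can certainly go. But apples have features, and once we believe that judgments come from a cost on those features, an answer about X and Y may follow from answers about entirely different apples. How much more does this let us discard?

The question comes from the work of Kingston and Egerstedt [1], who fit linear and metric costs to a directed graph of pairwise comparisons. They shrink the graph to its transitive reduction [2], remark that linear costs permit further deletions, and show that metric costs confine the ideal alternative to a polytope. A transitive reduction on $n$ alternatives can still have $\lfloor n^2/4\rfloor$ edges. In this paper, we determine how many can survive when every redundant edge is deleted, that is, how many facets the polytope can have.

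The metric model goes back to Coombs [3], and the regions belonging to *complete* rankings have been counted in [4], [5]. Such a region has at most $n-1$ facets, so the superlinear behavior found below is peculiar to partial orders. Geometric implications between comparisons are also exploited in active ranking [6]. There the aim is to ask few questions, while here the questions may have been chosen by anyone.

The closest mathematical work concerns subsets of a Minkowski sum of two $n$-point sets that are in convex position. Their maximum size is $\Theta(n^{4/3})$ in the plane [7], [8] and $n^2$ in $\mathbb R^3$ [9]; see also [10]. This is the limiting case of our problem in which the winners form one tiny cluster and the losers another, and our constructions build on [8] and [9]. The planar upper bound of [7], however, rests on having translates of a single convex curve, which general alternatives do not provide. The partial order also changes the higher-dimensional picture. Every undirected graph can be drawn in $\mathbb R^4$ with its edge midpoints in convex position [9], but we will see that no fixed dimension accommodates all partial orders.

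The planar problem is also related to tangencies of curves. Along a strictly convex curve inscribed in the feasible polygon, two costs agree at most twice, and every side of the polygon produces a tangency. The general bound of [11] for curves that meet at most twice has exponent $3/2$, and [12] lowers this to $13/9+\varepsilon$ for true circles and parabolas. For our problem we reach the exact order $n^{4/3}$, by combining a five-point lemma with Székely's crossing-number method [13].

## II. PROBLEM FORMULATION

### A. Responses and the Feasible Polytope

Let $\mathcal E$ be a set of $n\ge 2$ alternatives with distinct feature vectors, and identify each alternative with its feature vector. We consider the two cost models of [1]:

- *Linear costs.* Here $\mathcal E\subset\mathbb R^q$ and $J(\rho,a)=\rho^Ta$, where $\rho$ ranges over the open simplex $\{\rho>0,\ \mathbf 1^T\rho=1\}$.
- *Metric costs.* Here $\mathcal E\subset\mathbb R^d$ and $J(\rho,a)=\|\rho-a\|^2$, where the ideal $\rho$ ranges over $\mathbb R^d$.

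A *response* is an ordered pair $(a,b)$, meaning that $a$ is preferred to $b$. A set $\mathcal R$ of responses leaves the feasible parameters

$$\Omega(\mathcal R)=\{\rho \mid J(\rho,a)<J(\rho,b)\ \ \forall (a,b)\in\mathcal R\}.$$

In both models these inequalities are affine in $\rho$, so $\Omega(\mathcal R)$ is an open, possibly unbounded, polytope. We call $\mathcal R$ *consistent* if $\Omega(\mathcal R)\neq\emptyset$. In that case the directed graph $(\mathcal E,\mathcal R)$ is acyclic and generates a partial order. Two alternatives are *incomparable* if no directed path joins them.

### B. The Geometric Reduction

For consistent $\mathcal R$, a *geometric reduction* is a smallest subset $\mathcal R'\subseteq\mathcal R$ with $\Omega(\mathcal R')=\Omega(\mathcal R)$. We denote its size by $\kappa(\mathcal R)$. This is the number of facets of the closure of $\Omega(\mathcal R)$, where in the linear model we ignore facets lying in the boundary of the simplex.

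A *witness* for a response in $\mathcal R$ is a parameter $\rho$ that violates this response and satisfies all the others. A response with a witness belongs to every geometric reduction. We call $\mathcal R$ *irredundant* if it is consistent and each of its responses has a witness. Geometric reductions are irredundant, and so are subsets of irredundant sets.

The transitive reduction $\mathcal R^t$ has the same feasible set as $\mathcal R$. It contains no triangle, since one edge of an acyclic triangle is implied by the other two. Mantel's theorem therefore gives

$$\kappa(\mathcal R)\le|\mathcal R^t|\le\lfloor n^2/4\rfloor. \tag{1}$$

Our goal is to find out when the first inequality in (1) must be wasteful, and by how much.

## III. COST MODELS

### A. Linear Cost Models

A finite set is in *convex position* if none of its points lies in the convex hull of the others. The alternatives are in convex position, for instance, if each of them is the unique best choice for some $\rho$.

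Call a cone $C\subset\mathbb R^3$ *round* if it is the cone over a compact, strictly convex planar body whose plane misses the origin. For each boundary ray of a round cone, there is a linear function that vanishes on that ray and is positive on the rest of the cone. We say that this function *exposes* the ray.

*Lemma 3.1:* Let $C\subset\mathbb R^3$ be a round cone. There are no five points $a,a',b_1,b_2,b_3$ in convex position such that all six vectors $b_i-a$ and $b_i-a'$ lie in $\partial C$.

*Proof:* Suppose that there are such points, and note that no three of them are collinear. Let $\ell$ expose the ray through $b_1-a$, and put $f(x)=\ell(x-a)$. The vectors $b_2-a$, $b_3-a$ and $b_1-a'$ lie on other rays of $C$, and $f(a')=-\ell(b_1-a')$. Hence

$$f(a')<0,\qquad f(a)=f(b_1)=0,\qquad f(b_2)>0,\quad f(b_3)>0. \tag{2}$$

By Radon's theorem, the five points split into two sets with intersecting convex hulls. By convex position, these sets have sizes two and three. After permuting the $b_i$ and possibly exchanging $a$ with $a'$, the split is one of

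$$\{a,a',b_1\}\mid\{b_2,b_3\},\qquad \{a',b_1\}\mid\{a,b_2,b_3\},\qquad \{a,a'\}\mid\{b_1,b_2,b_3\}.$$

In each case (2) gives $f\le0$ on the left set and $f\ge0$ on the right set, so $f$ vanishes at any common point of the hulls. In the first case, the right hull contains no zero of $f$. In the other two cases, the only zero in one hull is $a$ and the only zero in the other is $b_1$. This is a contradiction. ∎

We will also use the crossing lemma in the following form [14]. In any drawing, in the plane or on the sphere, of a simple graph with $n$ vertices and $e\ge4n$ edges, at least $e^3/(64n^2)$ pairs of edges share an interior point.

*Theorem 3.1:* Consider linear costs with $q=3$, and $n$ alternatives in convex position. If $\mathcal R$ is consistent and leaves at most $I$ pairs incomparable, then

$$\kappa(\mathcal R)\le 9n+11\,n^{2/3}I^{1/3}.$$

*Proof:* Assume $\mathcal R\ne\emptyset$, and let $C_0$ be the convex cone generated by the vectors $b-a$ with $(a,b)\in\mathcal R$. Any feasible $\rho$ is positive on all these generators, so $C_0$ has a compact planar cross-section $Q_0$.

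1. *At least $\kappa(\mathcal R)$ responses $(a,b)$ have $b-a$ on an extreme ray of $C_0$.* Each counted facet $F$ is a segment on which $\rho^T(b-a)=0$ for some response $(a,b)$, and different facets give different responses. Every $\rho\in F$ is nonnegative on $C_0$, so $\{v\in C_0\mid \rho^Tv=0\ \forall\rho\in F\}$ is a face of $C_0$ containing $b-a$. Since $F$ spans a two-dimensional subspace, this face is a ray.

2. *Both $\mathcal E$ and $C_0$ can be rounded.* Each $a\in\mathcal E$ is strictly separated from the other alternatives by a plane. Thus there is a large closed ball $B_a$ with $a$ on its boundary and all other alternatives in its interior. The body $B=\bigcap_aB_a$ is strictly convex, and $\mathcal E\subset\partial B$. Every finite subset of $\partial B$ is in convex position.

   Apply the same construction, with discs, to the vertices of $Q_0$. This gives a strictly convex body $Q\supseteq Q_0$, and the cone $C$ over $Q$ is round. It contains $C_0$, and its boundary contains every extreme ray of $C_0$. For $a\in\mathcal E$, define
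   $$\Gamma_a=\{x\in\partial B\setminus\{a\}\mid x-a\in\partial C\}.$$

3. *Each $\Gamma_a$ is empty, a simple open arc, or a simple closed curve.* The ray from $a$ in a direction $v\in\partial Q$ meets $\partial B$ again exactly when it enters the interior of $B_a$. This requires $v$ to lie in a certain open half-space. The intersection of that half-space with the convex curve $\partial Q$ is empty, an open arc, or all of $\partial Q$. For such $v$, the second intersection point is unique, and it depends continuously and injectively on $v$.

4. *Two curves share at most two points, two points lie on at most two curves, and the curves of comparable alternatives are disjoint.* The first two claims are Lemma 3.1, applied to $C$ and to $-C$. For the third, comparability lets us assume $a'-a\in C$. Suppose $x\in\Gamma_a\cap\Gamma_{a'}$, and let $\ell$ expose the ray through $x-a$. Then
   $$0=\ell(x-a)=\ell(x-a')+\ell(a'-a),$$
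   and both terms are nonnegative. So both vanish, and $a,a',x$ are three collinear points of $\partial B$, which is impossible.

5. *The crossing lemma gives the bound.* Let $N_a=|\Gamma_a\cap\mathcal E|$. By point 1, $\sum_aN_a\ge\kappa(\mathcal R)$. On each $\Gamma_a$ with $N_a\geq 1$, join consecutive alternatives into a path of $N_a-1$ arcs. This draws at least $\kappa(\mathcal R)-n$ edges on the topological sphere $\partial B$. By point 4, no two vertices are joined more than twice, so deleting duplicates leaves a simple graph with $e\ge(\kappa(\mathcal R)-n)/2$ edges.

   Edges on the same curve have disjoint interiors. By point 4 again, at most $2I$ pairs of edges share an interior point. Hence either $e<4n$ or $e^3\le128n^2I$. Since $\kappa(\mathcal R)\le n+2e$ and $2\cdot128^{1/3}<11$, the theorem follows. ∎

### B. Metric Cost Models

For metric costs, convex position comes for free.

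*Lemma 3.2:* Let $\mathcal R$ be consistent for metric costs in $\mathbb R^d$. The alternatives can be given $q=d+1$ nonnegative features, in convex position, so that $\mathcal R$ is consistent for linear costs with the same value of $\kappa(\mathcal R)$.

*Proof:* Choose a simplex with vertices $s_0,\dots,s_d\in\mathbb R^d$ whose interior meets $\Omega(\mathcal R)$ and all of its facets. Give $a$ the features $\varphi_l(a)=\|s_l-a\|^2$. The vector $\varphi(a)$ is an invertible affine image of the point $(a,\|a\|^2)$ on a paraboloid, so these vectors are in convex position. If $\rho$ has barycentric coordinates $\beta_l$, then

$$\sum_l\beta_l\varphi_l(a)=\|\rho-a\|^2+\Big(\sum_l\beta_l\|s_l\|^2-\|\rho\|^2\Big).$$

The last term does not depend on $a$. The new feasible set is therefore the part of $\Omega(\mathcal R)$ inside the simplex. ∎

*1) Two features:* With one feature, the feasible set is an interval and $\kappa\le2$. The plane is the first interesting case.

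*Theorem 3.2:* Let $0\le I\le\binom n2$. For metric costs with $d=2$, the maximum of $\kappa(\mathcal R)$, over all sets of $n$ alternatives and all consistent $\mathcal R$ leaving at most $I$ pairs incomparable, is

$$\Theta\big(n+n^{2/3}I^{1/3}\big),$$

with absolute constants. In particular, the unrestricted maximum is $\Theta(n^{4/3})$.

By Lemma 3.2, this also shows that Theorem 3.1 is sharp up to a constant factor. The construction converts point-line incidences into tangents of a parabola, in the spirit of [8].

*Proof:* The upper bound follows from Lemma 3.2 and Theorem 3.1. For the lower bound, put $w=\max(1,\lfloor I/n\rfloor)$ and $t=\lfloor n/(2w)\rfloor$. Since $2w\le n$, we have $t\ge n/(4w)$. The standard grid example gives $w$ points and $w$ lines with at least $cw^{4/3}$ incidences, for an absolute $c>0$ (see [15]). Take $t$ copies of it, which we call blocks $h=1,\dots,t$.

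1. *We may assume that the lines have the form $y=\mu x+\lambda$, and that the numbers $\xi=x+\mu$ are distinct over all incidences, in all blocks, between a point $(x,y)$ and a line of slope $\mu$.* Within a block, a generic projective transformation makes the abscissae distinct and the slopes finite and distinct. Stretching the $x$-axis by $\theta$ changes the sums into $\theta x+\mu/\theta$, which are distinct for all but finitely many $\theta$. Horizontal translations then separate the sums of different blocks. Fix $\gamma>0$ such that any two of the sums differ by at least $\gamma$.

2. *Incidences can be turned into responses.* For small $\epsilon>0$, represent the point $(x,y)$ and the line $(\mu,\lambda)$ of block $h$ by the alternatives
   $$a=\big(-4h\epsilon x,\ \ h-\epsilon^2[(8h+2)x^2+4y]\big),$$
   $$b=\big(4h\epsilon\mu,\ \ -h+\epsilon^2[(8h-2)\mu^2+4\lambda]\big).$$
   Place any remaining alternatives at $(0,t+1),(0,t+2),\dots$, as blocks of size one. Let $\mathcal R$ contain $(a,b)$ for every incidence. Let it also contain every pair from different blocks, with the lower-numbered block preferred.

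   If $w=1$, no pair is incomparable. Otherwise, at most $t\binom{2w}2<nw\le I$ pairs are.

3. *$\mathcal R$ is consistent, and every incidence has a witness.* Fix $(X,Y)$ and let $\rho=(\epsilon X,\epsilon^2Y)$. All costs in block $h$ equal $h^2+O(\epsilon^2)$, so the responses between blocks hold for small $\epsilon$. Within block $h$, expanding the squares gives
   $$J(\rho,b)-J(\rho,a)=4h\epsilon^2\big[Y-2(x+\mu)X+x^2+\mu^2+2(y-\lambda)\big]+O(\epsilon^4).$$
   For an incidence we have $y-\lambda=\mu x$, and the bracket becomes
   $$Y-X^2+(X-\xi)^2. \tag{3}$$
   At $(X,Y)=(0,1)$, expression (3) is positive for every incidence. At $(X,Y)=(\xi_0,\xi_0^2-\gamma^2/2)$, it is negative for the incidence with sum $\xi_0$ and at least $\gamma^2/2$ for all others. Only finitely many points $(X,Y)$ are involved, so one small $\epsilon$ works for all of them.

It follows that $\kappa(\mathcal R)\ge ctw^{4/3}\ge cnw^{1/3}/4$. Since $w\ge\max(1,I/(2n))$, this is the claimed bound. ∎

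*2) Three or more features:* With a third feature, the guaranteed saving disappears. Call a partial order *graded* if its elements can be divided into levels $1,\dots,L$ so that every edge of the transitive reduction goes from some level $k$ to level $k+1$.

*Theorem 3.3:* The elements of any finite graded partial order can be placed in $\mathbb R^3$ so that its transitive reduction is irredundant for metric costs. Consequently, for every $d\ge3$, the maximum of $\kappa(\mathcal R)$ over $n$ alternatives is exactly $\lfloor n^2/4\rfloor$.

Geometrically, each level is placed on a short arc. The arc bends so that any of its points can be made the best of its level when it is compared with the previous level, and the worst when it is compared with the next.

*Proof:* Since subsets of irredundant sets are irredundant, we may let $\mathcal R$ consist of all pairs from consecutive levels.

1. *There are points $p_1,\dots,p_L$ and distinct unit vectors $\rho_0,\dots,\rho_L$ such that, whenever the indices make sense,*

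   (a) $\delta_k=1-\rho_k^Tp_k>0$ and $p_{k+1}=p_k+2\delta_k\rho_k$;

   (b) $u_k=(\rho_{k-1}-p_k)\times(\rho_k-p_k)\ne0$;

   (c) $u_k,u_{k+1},\rho_k$ are linearly independent.

   Start with $p_1=0$ and orthonormal $\rho_0,\rho_1$. Given the data up to index $k$, define $p_{k+1}$ by (a). The vector $u_k$ is orthogonal to $\rho_k-p_k$, while $\rho_k^T(\rho_k-p_k)=\delta_k\ne0$. So $u_k$ and $\rho_k$ span a plane $H$. Since $\rho_k^T(\rho_k-p_{k+1})=-\delta_k\neq0$, the vectors of $H$ orthogonal to $\rho_k-p_{k+1}$ form a line, spanned by some $u^*$.

   Choose a new unit vector $\rho_{k+1}$ with $\rho_{k+1}^Tp_{k+1}<1$ and $(\rho_{k+1}-p_{k+1})^Tu^*\ne0$. This is possible because the first condition holds on at least a hemisphere and the second excludes at most a circle. Now $u^*$ is orthogonal to the first factor of $u_{k+1}$ but not to the second, so $u_{k+1}\ne0$ and $u_{k+1}$ is not a multiple of $u^*$. Being orthogonal to $\rho_k-p_{k+1}$, it cannot lie in $H$.

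2. *Near $\rho_k$, only the responses between levels $k$ and $k+1$ are in doubt.* By (a),
   $$J(\rho,p_{j+1})-J(\rho,p_j)=4\delta_j(1-\rho_j^T\rho). \tag{4}$$
   This is positive at $\rho=0$ and at every $\rho_k$ with $k\ne j$. In particular, the $p_j$ are distinct. If each level $j$ is placed close enough to $p_j$, then $\rho=0$ satisfies all responses. Moreover, all $\rho$ near $\rho_k$ satisfy the responses between levels $j$ and $j+1$ for $j\neq k$.

3. *Each response between levels $k$ and $k+1$ can be made the only tie.* By (b), we can choose $v_k$ with $v_k^T(\rho_{k-1}-p_k)=0$ and $v_k^T(\rho_k-p_k)=\|u_k\|^2$. Let
   $$c_k(s)=p_k+su_k+s^2v_k,\qquad F(\rho,s,t)=J(\rho,c_{k+1}(t))-J(\rho,c_k(s)).$$
   At $(\rho_k,0,0)$, equation (4) and (b) give $F=\partial_sF=\partial_tF=0$. The Hessian of $F$ in $(s,t)$ there is $\mathrm{diag}(2\|u_k\|^2,2\|u_{k+1}\|^2)$, which is positive definite.

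   The three equations $F=\partial_sF=\partial_tF=0$ are affine in $\rho$. At $s=t=0$ their coefficient vectors are $-4\delta_k\rho_k$, $2u_k$ and $-2u_{k+1}$, which are independent by (c). So for small $(s,t)$ they have a unique solution $\rho(s,t)$, which tends to $\rho_k$ as $(s,t)\to0$.

   For small $\eta$ and $(s,t)\in[-\eta,\eta]^2$, the function $F(\rho(s,t),\cdot,\cdot)$ is strictly convex on $[-\eta,\eta]^2$. It vanishes, together with its gradient, at $(s,t)$. Hence it is positive at every other point of this square.

Now place the elements of each level $k$ at distinct points $c_k(s)$ with $|s|\le\eta$. For small $\eta$, points 2 and 3 show that $\mathcal R$ is consistent and that $\rho(s,t)$ is a witness for the response $(c_k(s),c_{k+1}(t))$. Two levels of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ attain the bound (1), and $\mathbb R^3$ embeds in $\mathbb R^d$. ∎

Gradedness cannot be dropped, even if we allow any fixed number of extra features. The proof is the sign-pattern count of Alon, Frankl and Rödl [16]. It uses Warren's theorem [17], by which $M$ real polynomials of degree at most two in $\nu\le M$ variables realize at most $(8eM/\nu)^\nu$ patterns of strict signs.

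*Theorem 3.4:* Every partial order on $n$ elements can be placed in $\mathbb R^{n-1}$ so that its transitive reduction is irredundant for metric costs. For every $n=3m$, there is a partial order with no four-element chain for which such a placement in $\mathbb R^d$ requires $d>n/48-1/2$.

*Proof:*

1. *Affinely independent alternatives always work.* For such alternatives $a_1,\dots,a_n\in\mathbb R^{n-1}$, the map $\rho\mapsto(J(\rho,a_i)-J(\rho,a_1))_{i\ge2}$ is an affine bijection. Thus every ranking is produced by some $\rho$. Reversing one edge of a transitive reduction leaves the graph acyclic, and a ranking that extends the resulting graph supplies a witness for that edge.

2. *Witnesses can be forced to encode any sign matrix.* Given $S_1,\dots,S_m\subseteq\{1,\dots,m\}$, take alternatives $a_i,b_i,x_j$ for $1\le i,j\le m$, with responses
   $$(a_i,b_i),\qquad (a_i,x_j)\ \text{ for } j\in S_i,\qquad (x_j,b_i)\ \text{ for } j\notin S_i.$$
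   Directed paths have at most two edges, and no path of two edges leads from $a_i$ to $b_i$. So this graph is its own transitive reduction. Suppose that $\rho_i$ is a witness for $(a_i,b_i)$, and put $r_i=J(\rho_i,a_i)$, so that $r_i\ge J(\rho_i,b_i)$. Then $\|\rho_i-x_j\|^2-r_i$ is positive for $j\in S_i$ and negative for $j\notin S_i$.

3. *Few dimensions give too few sign matrices.* These expressions are $m^2$ quadratic polynomials in the $\nu=m(2d+1)$ coordinates of the $\rho_i$, $r_i$ and $x_j$. Take the largest $d\geq1$ with $2d+1\le m/8$; if there is none, there is nothing to prove. Warren's bound increases with $\nu$, so it is at most $(64e)^{m^2/8}<2^{m^2}$. Hence some choice of the $S_i$ is impossible in this dimension, and in all smaller ones. For that choice we need $2d+1>m/8$, which is the stated inequality. ∎

## IV. RANDOM APPLES

The alternatives in the constructions above were placed with great care. We now draw them at random, as is done for the observer in [1], but still allow the questions and the ideal to be chosen afterwards in the worst possible way. Let $K_n$ be the maximum of $\kappa(\mathcal R)$, for metric costs, over all consistent $\mathcal R$ on the sampled alternatives. Equivalently, $K_n$ is the size of a largest irredundant set.

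*Theorem 4.1:* Fix $d\ge2$. Let the alternatives be drawn independently from a bounded density on $\mathbb R^d$ that has bounded support and is bounded away from zero on some ball. Then

$$\mathbb E K_n=\Theta\big(n^{2(d-1)/(d+1)}\big),$$

and $K_n=O(n^{2(d-1)/(d+1)})$ with probability $1-O(n^{-2})$. The constants depend only on $d$ and the density.

Thus, with high probability, every experiment on random planar alternatives is summarized by $O(n^{2/3})$ of its responses. With three features, $O(n)$ responses suffice.

We use a theorem of Bárány [18]: the probability that $k$ independent uniform points in a convex body in $\mathbb R^d$ are in convex position is at most $(C_dk^{-2/(d-1)})^k$. This would give the upper bound directly if the roughly $n^2$ possible responses were independent. They are determined by only $n$ points, so we first localize to small boxes, in which responses rarely share an alternative. The covering by boxes is the device of Dudley [19] and of Bronshteyn and Ivanov [20].

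*Proof:* Below, $c$ and $C$ denote positive constants that may change from line to line. After a similarity transformation, the density is bounded below on the unit ball. The response $(a,b)$ says that $u^T\rho<p$, where

$$u=\frac{b-a}{\|b-a\|},\qquad p=\frac{u^T(a+b)}2.$$

For fixed $a$, we have $b=a+\tau u$ with $\tau=2(p-u^Ta)$, so that

$$db=2\tau^{d-1}\,dp\,du. \tag{5}$$

Hence, conditionally on $a$, the pair $(u,p)$ has a uniformly bounded density on a fixed bounded part of $S^{d-1}\times\mathbb R$. By symmetry, the same holds conditionally on $b$.

1. *Irredundant responses give points in convex position.* Divide the responses into $2d$ classes, according to the position and sign of a coordinate of $u$ of largest absolute value. For the upper bound it suffices to treat one class, say the one with $u_d=\max_l|u_l|$. Represent a response in this class by
   $$y=(u_1,\dots,u_{d-1},p)/u_d\in\mathbb R^d.$$
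   These points lie in a fixed cube. The change of variables is a diffeomorphism, and $u_d\ge1/\sqrt d$. So, conditionally on either alternative, the probability that a response is in the class and has $y$ in a set $Z$ is at most $C\operatorname{vol}(Z)$.

   The response now reads $\rho_d+\sum_{l<d}y_l\rho_l-y_d<0$, and the left side is affine in $y$. A witness therefore separates its own $y$ from the convex hull of the others.

2. *Let $s=n^{-3/(2d+2)}$. There is a fixed family of $n^{O(1)}$ boxes, each of volume $O(n^{-3/2})$, such that any finite subset $Y$ of the cube in convex position is covered by $O(s^{1-d})$ of them.* For each $y\in Y$, choose an outward unit normal $\nu$ to $\operatorname{conv}Y$ at $y$. The points $y+\nu$ lie on the boundary of the unit neighborhood of $\operatorname{conv}Y$. This is a convex surface of bounded diameter, so it meets $O(s^{1-d})$ cells of a grid of mesh $s$.

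   Suppose that $y+\nu$ and $y'+\nu'$ lie in the same cell. Since $(y-y')^T(\nu-\nu')\ge0$, both $\|y-y'\|$ and $\|\nu-\nu'\|$ are at most $s\sqrt d$. Also,
   $$0\le\nu^T(y-y')\le(\nu-\nu')^T(y-y')\le ds^2.$$
   The points belonging to one cell thus lie in a box centered at $y$, with one side $O(s^2)$ in direction $\nu$ and $d-1$ sides $O(s)$. Round $y$ to an $s^2$-net of the cube and $\nu$ to an $s$-net of the sphere, fix one orthonormal frame for each net direction, and enlarge the sides by a constant factor. This gives the family, and its boxes have volume $O(s^{d+1})=O(n^{-3/2})$.

3. *With probability $1-O(n^{-2})$, every box holds only $O(n^{(d-1)/(2d+2)})$ responses of any irredundant set.* Fix a box $Z$ of the family, and consider the graph of all possible responses in the class with $y\in Z$. By conditioning on one alternative, we see that it has $\Delta$ or more neighbors with probability at most $(Cn^{-1/2})^\Delta$. For a large constant $\Delta$, all degrees in all boxes are therefore below $\Delta$, with probability $1-O(n^{-2})$.

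   Responses that share no alternative are independent. By point 1 and Bárány's theorem, the expected number of matchings of $k$ responses whose points lie in $Z$ and are in convex position is at most
   $$\frac{n^{2k}}{k!}\big(Cn^{-3/2}\big)^k\big(Ck^{-2/(d-1)}\big)^k\le\big(Cn^{1/2}k^{-(d+1)/(d-1)}\big)^k.$$
   For $k=\lceil C'n^{(d-1)/(2d+2)}\rceil$ with $C'$ large, this is at most $2^{-k}$. So, with probability $1-O(n^{-2})$, no box contains such a matching.

   When both events hold, the responses of an irredundant set in any one box form a graph with degrees below $\Delta$ and no matching of size $k$. Such a graph has at most $2k\Delta$ edges.

   Together, points 1 to 3 give $K_n=O(s^{1-d}k)=O(n^{2(d-1)/(d+1)})$ with probability $1-O(n^{-2})$. Since $K_n\le n^2$ always, the same bound holds in expectation.

4. *The bound is attained.* Let $\sigma=n^{-2/(d+1)}$, and choose $m\ge c\sigma^{1-d}$ unit vectors $w_j$ at mutual distances at least $3\sigma$. Define the windows
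   $$W_j=\{(u,p)\mid\|u-w_j\|\le\sigma,\ \ 1\le4p\le1+\sigma^2/2\}.$$
   Responses taken from distinct windows form an irredundant set. Indeed, $\rho=0$ satisfies them all. The point $\rho=pu$ violates the response $(u,p)$, while for $(u',p')$ in another window we have $\|u-u'\|\ge\sigma$, and so
   $$u'^T\rho\le p(1-\sigma^2/2)<1/4\le p'.$$

   Let $X_j$ be the number of ordered pairs of alternatives in $W_j$. If $\|a\|\le1/8$ and $(u,p)\in W_j$, then $\tau\ge1/4$ and $\|b\|\le\|a\|+2p<1$. By (5), a given pair therefore falls in $W_j$ with probability at least $c\sigma^{d+1}=cn^{-2}$. Hence $\mathbb EX_j\ge c$.

   Conditionally on either member of the pair, the same probability is at most $Cn^{-2}$. Considering two pairs that share two, one, or no alternatives gives
   $$\mathbb EX_j^2\le C\big(n^2n^{-2}+n^3n^{-4}+n^4n^{-4}\big)\le C.$$
   Thus $\Pr(X_j>0)\ge(\mathbb EX_j)^2/\mathbb EX_j^2\ge c$. Taking one response from each occupied window gives $\mathbb EK_n\ge cm\ge cn^{2(d-1)/(d+1)}$. ∎

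## V. CONCLUSIONS

In this paper, we determined how many consistent comparisons may be needed to describe the set of possible ideals. For metric costs, the worst case is at most two responses with one feature, $\Theta(n^{4/3})$ with two, and $\lfloor n^2/4\rfloor$ with three or more. From three features on, the transitive reduction of a graded order cannot be improved without looking at the feature vectors. For random alternatives as in Theorem 4.1, looking at them brings the worst case below $n^2$ by a power of $n$ in every fixed dimension.

Two questions are not settled here. For linear costs with three features, our upper bound assumes convex position, and Lemma 3.1 depends on that assumption. We have also counted only facets, and for $d\ge4$ we do not know the largest possible number of vertices of the feasible polytope.
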